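\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\avg}{\tfrac1N\textstyle\sum_i}

\title{Convergence of the alternating direction method of multipliers to near-global optima of nonconvex problems\\ with many heterogeneous blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence theorems for the alternating direction method of multipliers (ADMM) on nonconvex problems typically take a large penalty and conclude that the limit is stationary.
This work shows that a small penalty gives much more when $N$ compact nonconvex or mixed-integer blocks are joined by linear equality constraints.
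Three conditions are imposed near the optimal dual price: the nearly optimal points of each block fall into finitely many regular modes; the dual function is strongly concave for every choice of modes; and ties between modes are spread out among the blocks, down to a resolution $\delta\ge 1/N$.
Then, for every fixed penalty $\rho$ between a constant multiple of $\delta$ and a small constant, and from every starting point, the multipliers and coupling variables of unmodified ADMM converge at an eventually linear rate.
All cluster points are exactly feasible, and their average cost is within $O(\rho^2)$ of the \emph{global} minimum.
Only a fraction $O(\rho)$ of the subproblems has to be solved globally.
For two classes of problems with random costs, the third condition holds with high probability for $\delta=O(\log N/N)$ when the number of coupling constraints is fixed.
An example shows that neither the order $1/N$ of the smallest penalty nor the order $\rho^2$ of the error can be improved.
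\end{abstract}

\section{Introduction}

This work concerns the alternating direction method of multipliers (ADMM) for problems made of many small nonconvex blocks that share a few linear constraints.
Scheduling generators to meet a demand is the classical example \cite{BLSP}.
ADMM splits such a problem into one subproblem per block, and it is widely used as a heuristic even when the blocks contain integer variables \cite{Boyd,Takapoui}.
One would like to know whether the iteration settles at a feasible point, and how far that point is from a global optimum.

The nonconvex theory addresses the first question by making the penalty parameter large.
The analyses in \cite{HLR,WYZ,TP} obtain stationarity when one block is smooth.
Recently, Lin, Yang, Chen and Ma \cite{LYCM} removed the smooth block for prox-regular data under a subtransversality condition, again with a large penalty.
Other guarantees come from changing the method, by an outer loop \cite{SunSun} or, for global solution of mixed-integer linear programs, by nonsmooth penalties and cuts \cite{SSY}.

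Harwood \cite{Harwood} analyzed the unmodified method with nonconvex constraints kept in the subproblems.
He proved local convergence to a minimizer satisfying linear independence and second-order sufficiency, provided that the penalty is large and the nearest local solution of each subproblem is chosen; see \cite{XYL} for a recent local analysis of composite problems.
Two of his remarks are the starting point here.
He suggested that global solution of the subproblems might lead to global minimizers, and he gave a nonconvex example in which the critical penalty is zero.

A separate literature explains why near-global optimality is a reasonable goal.
With $N$ blocks and $q$ coupling constraints, the Shapley--Folkman lemma bounds the duality gap of the average cost by $O(q/N)$ under mild conditions \cite{AE,BLSP,UB}; see also \cite{DeyXu}.
The algorithms attaining such bounds solve a convex relaxation and add a step that recovers a primal point \cite{UB,Vujanic,DTA}.
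In particular, Udell and Boyd \cite{UB} run ADMM on the convexified problem.
Dual ascent on the original problem cannot reach a fixed point when the duality gap is positive, however small the gap is.

\textbf{Contribution and structure.}
This work proves that, for sufficiently regular and heterogeneous blocks, ADMM needs neither convexification nor a recovery step.
The heterogeneity is measured by a resolution $\delta\ge1/N$.
Under the assumptions of \S\ref{sec:assm}, Theorem~\ref{thm:main} shows that every fixed penalty with $\delta/\eta\le\rho\le\eta$, where $\eta$ is a constant, gives convergence from every starting point.
The cluster points are feasible and within $O(\rho^2)$ of the global minimum.
Each block needs a global solve only once in every $\eta/\rho$ iterations.
Theorem~\ref{thm:random} treats mixed-binary strongly convex blocks and nondegenerate smooth nonconvex blocks with random costs.
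There, given strong concavity of the dual, $\rho$ may be as small as a multiple of $q\log N/N$.

The mechanism is hysteresis.
The penalty term makes a block reluctant to jump between distant solutions.
A jump of one block moves the equilibrium price by $O(1/N)$, whereas undoing the jump takes a price change of order $\rho$.
The difficulty is that about $\rho N$ blocks are close to jumping, and together they can move the price by more than $\rho$.
The analysis shows that almost all jumps point in a direction that reduces the primal residual, and then that the jumps die out.

Section~\ref{sec:statement} states the method and assumptions, and \S\ref{sec:conv} contains the convergence analysis.
Section~\ref{sec:disc} discusses the result, and \S\ref{sec:ex} gives examples, including lower bounds.
The probabilistic arguments are in the appendices.

\section{Statement and preliminaries}\label{sec:statement}

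\subsection{Problem statement, notation}
Consider
\begin{equation}\label{P}\tag{P}
F^*=\min\Big\{F(x)=\frac1N\sum_{i=1}^N f_i(x_i)\;:\; x_i\in X_i\ \text{for all } i,\quad \frac1N\sum_{i=1}^N A_ix_i=b\Big\}.
\end{equation}
Each $X_i$ is nonempty and compact, $f_i$ is continuous on $X_i$, and $A_i$ is a matrix with $q$ rows.
Norms are Euclidean.
Fix $D>0$ with $\norm b\le D/2$ and $\norm{A_ix}\le D/2$ for all $i$ and $x\in X_i$.
For a \emph{price} $p\in\R^q$ let
\[
g_i(p)=\min_{x\in X_i}\{f_i(x)+\ip p{A_ix}\},\qquad d(p)=\avg g_i(p)-\ip pb .
\]
The dual function $d$ is concave and $D$-Lipschitz, and $d^*=\sup d\le F^*$.

\subsection{Method statement}
Given $\rho>0$, $x_i^0\in X_i$ and $\lambda^0\in\R^q$, and writing
\[
u_i^k=A_ix_i^k,\qquad r^k=\avg u_i^k-b,
\]
iteration $k\ge1$ consists of three steps.
\begin{enumerate}\itemsep0pt
\item Set $p^k=\lambda^{k-1}+\rho r^{k-1}$.
\item For each $i$, obtain $x_i^k$ by minimizing over $X_i$ the function
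\[
Q_i^k(x)=f_i(x)+\ip{p^k}{A_ix}+\tfrac\rho2\norm{A_ix-u_i^{k-1}}^2 .
\]
\item Set $\lambda^k=\lambda^{k-1}+\rho r^k$.
\end{enumerate}
This is the classical two-block ADMM for minimizing $\sum_if_i(x_i)$ subject to $A_ix_i=y_i$, with $y$ restricted to $\avg y_i=b$ \cite[\S7.3]{Boyd}.
After one iteration of that method, all $N$ multipliers coincide and $y_i^k=u_i^k-r^k$, which gives the form above.
Harwood's Algorithm~1, applied to his reformulation of a linearly coupled problem \cite[\S2.1]{Harwood}, is the same iteration with one additional block $X_i=\{0\}$.

\subsection{Assumptions}\label{sec:assm}
Fix a closed ball $U\subset\R^q$ of radius $2R$.
The first assumption describes the blocks at prices in $U$.

\begin{assumption}[Modes]\label{A1}
Each $X_i$ is a union $X_{i0}\cup X_{i1}\cup\dots\cup X_{iJ_i}$ with $1\le J_i\le J$.
The sets $X_{ij}$ with $j\ge1$, called modes, are nonempty and compact.
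The functions
\[
g_{ij}(p)=\min_{x\in X_{ij}}\{f_i(x)+\ip p{A_ix}\}
\]
are differentiable at every point of $U$, and their gradients $v_{ij}$ are $L$-Lipschitz on $U$.
There is $\tau>0$ such that $f_i(x)+\ip p{A_ix}\ge g_i(p)+\tau$ for all $x\in X_{i0}$ and $p\in U$.
\end{assumption}

Thus $g_i=\min_{j\ge1}g_{ij}$ on $U$, and every minimizer defining $g_{ij}(p)$ has $A_ix=v_{ij}(p)$.
A mode may be one setting of the integer variables, or a neighborhood of a nondegenerate minimizer of a smooth program.
No regularity is required of $X_{i0}$.
For a selection $\jj=(j_1,\dots,j_N)$ of modes, put
\[
G_\jj(p)=\avg g_{ij_i}(p)-\ip pb .
\]

\begin{assumption}[Strong concavity]\label{A2}
Every $G_\jj$ is $\kappa$-strongly concave on $U$, where $\kappa>0$.
The function $d$ has a maximizer $\lambda^*$ within distance $R$ of the center of $U$.
\end{assumption}

This says that the continuous variables respond to prices in the aggregate.
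Since each $g_{ij}$ is concave, it is enough that a fixed fraction of the blocks have uniformly strongly concave $g_{ij}$.

The next assumption expresses heterogeneity.
For modes $j\ne l$ of block $i$, define the \emph{margin}
\[
m_{ijl}(p)=g_{il}(p)-g_{ij}(p)+\tfrac\rho2\norm{v_{il}(p)-v_{ij}(p)}^2 .
\]
It approximates the change in the subproblem objective caused by moving from mode $j$ to mode $l$.

\begin{assumption}[Spread]\label{A3}
There are $\vartheta\ge1$ and $\delta\ge1/N$ such that, for all $p\in U$ and $t>0$:
\begin{enumerate}\itemsep0pt
\item[(a)] at most $\vartheta(t+\delta)N$ blocks have modes $j\ne l$ with $|m_{ijl}(p)|\le t$;
\item[(b)] at most $\vartheta(t^2+\delta)N$ blocks have three distinct modes $j,l,l'$ with $|g_{il}(p)-g_{ij}(p)|\le t$ and $|g_{il'}(p)-g_{ij}(p)|\le t$.
\end{enumerate}
\end{assumption}

Finally, we specify what is required of the subproblem solver.

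\begin{assumption}[Subproblem solutions]\label{A4}
There is an integer $T\ge1$ such that, for each block $i$:
\begin{enumerate}\itemsep0pt
\item[(a)] $x_i^k\in X_i$ and $Q_i^k(x_i^k)\le Q_i^k(x_i^{k-1})$ for all $k\ge1$;
\item[(b)] if $\norm{p^k-\lambda^*}\le R/2$ and $x_i^k\notin X_{i0}$, then $x_i^k$ minimizes $Q_i^k$ over some mode containing $x_i^k$;
\item[(c)] $x_i^k$ minimizes $Q_i^k$ over $X_i$ at least once in any $T$ consecutive iterations.
\end{enumerate}
\end{assumption}

Global solution at every iteration satisfies this with $T=1$.
In the classes of Theorem~\ref{thm:random}, every local minimizer satisfies (b).
A descent method started at $x_i^{k-1}$ that returns a local minimizer may then be used between the global solves.

\subsection{Preliminary analysis}
From here through the proof of Theorem~\ref{thm:main}, Assumptions~\ref{A1}--\ref{A4} hold and
\begin{equation}\label{window}
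\delta\le\eta\rho,\qquad T\rho\le\eta .
\end{equation}
In particular $\rho\le\eta$.
The letter $C$ and the constants in $O(\cdot)$ depend only on $(D,J,L,\tau,R,\kappa,\vartheta)$.
They do not depend on $\eta$, which is taken sufficiently small in terms of the same quantities.

The updates give $\norm{r^k}\le D$ and
\begin{equation}\label{pstep}
p^{k+1}-p^k=\rho r^k+\rho(r^k-r^{k-1}).
\end{equation}
When Assumption~\ref{A4}(b) applies, let $j_i^k$ be a mode that it provides, and put
\[
\pi_i^k=p^k+\rho(u_i^k-u_i^{k-1}).
\]
Block $i$ \emph{switches} at iteration $k$ if $j_i^k\ne j_i^{k-1}$.
Within its mode, a block responds exactly to the price $\pi_i^k$.

\begin{lemma}\label{L1}
If $\norm{p^k-\lambda^*}\le R/2$ and $x_i^k\notin X_{i0}$, then, with $j=j_i^k$, we have $u_i^k=v_{ij}(\pi_i^k)$ and
\begin{equation}\label{inmode}
0\le f_i(x_i^k)+\ip p{u_i^k}-g_{ij}(p)\le\tfrac L2\norm{p-\pi_i^k}^2\qquad\text{for all } p\in U .
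\end{equation}
\end{lemma}
\begin{proof}
The map $w\mapsto v_{ij}(p^k+\rho(w-u_i^{k-1}))$ is a contraction of the ball $\norm w\le D/2$ into itself.
Let $w$ be its fixed point and $\pi=p^k+\rho(w-u_i^{k-1})$.
Expanding the square gives
\begin{equation}\label{square}
Q_i^k(x)=\big[f_i(x)+\ip\pi{A_ix}-g_{ij}(\pi)\big]+\tfrac\rho2\norm{A_ix-w}^2+\text{const}.
\end{equation}
The first two terms are nonnegative on $X_{ij}$, and both vanish at a minimizer defining $g_{ij}(\pi)$.
Hence both vanish at $x_i^k$.
This gives $u_i^k=w$ and $\pi=\pi_i^k$, and also
$f_i(x_i^k)+\ip p{u_i^k}=g_{ij}(\pi)+\ip{v_{ij}(\pi)}{p-\pi}$.
Now \eqref{inmode} follows from concavity and the Lipschitz continuity of $v_{ij}$.
\end{proof}

\section{Convergence analysis}\label{sec:conv}

\subsection{Supporting results}
We first bring the price and residual within $O(\rho)$ of $\lambda^*$ and zero.
We then improve the residual to a small multiple of $\rho$, and deduce that all but a small multiple of $\rho N$ blocks stop switching.
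The remaining blocks are handled in the proof of the main theorem.

The first step treats ADMM as a dual subgradient method with errors, a standard point of view \cite{NB}.
Define
\[
e_i^k=f_i(x_i^k)+\ip{p^k}{u_i^k}-g_i(p^k)\ge0,\qquad e^k=\avg e_i^k ,
\]
so that
\begin{equation}\label{lagr}
F(x^k)+\ip{p^k}{r^k}=d(p^k)+e^k .
\end{equation}

\begin{lemma}\label{L2}
There is $k_1\le C\rho^{-1}(\norm{\lambda^0-\lambda^*}+\log(1/\rho))$ such that, for all $k\ge k_1$, the modes $j_i^k$ are defined and
\[
\norm{\lambda^k-\lambda^*}+\norm{p^k-\lambda^*}+\norm{r^k}+\max_ie_i^k\le C\rho,\qquad e^k\le C\rho^2 .
\]
\end{lemma}
\begin{proof}
Let $\sigma_k=\norm{\lambda^k-\lambda^*}$.
Suppose that $k\ge T$ and $\norm{r^{k'}}\le W$ for $k-T\le k'\le k$.
A global solve leaves an error $e_i$ of at most $\rho D^2/2$.
By Assumption~\ref{A4}(a), each later iteration increases the error by at most $D$ times the change in price.
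So \eqref{window} and \eqref{pstep} give, for a constant $C_0\ge1$,
\begin{equation}\label{E}
e_i^k\le E:=C_0(\rho+\eta W).
\end{equation}
Since $F(x^k)+\ip{\lambda^*}{r^k}\ge d^*$, equation \eqref{lagr} gives $\ip{p^k-\lambda^*}{r^k}\le d(p^k)-d^*+e^k$.
Therefore
\begin{equation}\label{fejer}
\sigma_k^2\le\sigma_{k-1}^2-2\rho\big(d^*-d(p^k)\big)+2\rho e^k+3\rho^2W^2 .
\end{equation}
On $U$ the function $d=\min_\jj G_\jj$ is $\kappa$-strongly concave.
By concavity outside $U$,
\[
d^*-d(p)\ge\tfrac\kappa2\norm{p-\lambda^*}\min\{\norm{p-\lambda^*},R\}\qquad\text{for all }p .
\]

First take $W=D$, so that $E\le C\eta$.
If $\sigma_{k-1}\ge R/8$, then \eqref{fejer} gives $\sigma_k^2\le\sigma_{k-1}^2-\kappa R\rho\sigma_{k-1}/16$, and hence $\sigma_k\le\sigma_{k-1}-\kappa R\rho/32$.
Otherwise $\sigma_k\le R/8+\rho D\le R/4$.
After $C(\sigma_0+1)/\rho$ iterations we thus have, permanently, $\sigma_k\le R/4$, $\norm{p^k-\lambda^*}\le R/2$ and $e_i^k<\tau$.
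From then on Lemma~\ref{L1} applies to every block.

Now put $t=E+D\norm{p^k-\lambda^*}$.
The mode $j_i^k$, and any mode attaining $g_i(p^k)$, satisfy $g_{ij}(\lambda^*)\le g_i(\lambda^*)+t$.
A block with two modes satisfying this inequality has a margin at $\lambda^*$ of absolute value at most $t+\rho D^2/2$.
Such blocks form a fraction at most $Ct$, by Assumption~\ref{A3}(a).
For every other block, $g_i$ is differentiable at $\lambda^*$, and Lemma~\ref{L1} gives
$\norm{u_i^k-\nabla g_i(\lambda^*)}\le Ct$ and $e_i^k\le C\rho^2$.
Since $b$ is an average of supergradients of the $g_i$ at $\lambda^*$, we obtain
\begin{equation}\label{re}
\norm{r^k}\le Ct,\qquad e^k\le CEt .
\end{equation}
By Young's inequality, $d^*-d(p^k)-e^k\ge\frac\kappa4\norm{p^k-\lambda^*}^2-CE^2$.
Also $\norm{p^k-\lambda^*}^2\ge\frac12\sigma_{k-1}^2-\rho^2W^2$.
Thus \eqref{fejer} and \eqref{re} yield
\[
\sigma_k^2\le(1-\kappa\rho/4)\sigma_{k-1}^2+C\rho(\rho^2+\eta W^2),\qquad
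\norm{r^k}\le C(\sigma_{k-1}+\rho+\eta W).
\]
Suppose that $\sigma_k$ and $\norm{r^k}$ are at most $W$ from some iteration onward.
For small $\eta$, these inequalities show that both are at most $W/2+C\rho$ after a further $C/\rho$ iterations.
Starting with $W=\max\{D,R\}$ and repeating $O(\log(1/\rho))$ times gives $W=O(\rho)$.
The bounds on the errors follow from \eqref{E} and \eqref{re}.
\end{proof}

Increase $k_1$ by $T+2$, so that these estimates also cover the $T+2$ iterations before $k_1$.
By \eqref{pstep}, consecutive prices now differ by $O(\rho^2)$.

There is a constant $K$ such that every mode used from now on satisfies $g_{ij}(\lambda^*)\le g_i(\lambda^*)+K\rho$.
Call the modes with this property \emph{candidates}.
A block is \emph{single}, \emph{double} or \emph{multiple} if it has one, two or more than two candidates, respectively.
By Assumption~\ref{A3},
\begin{equation}\label{counts}
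\#\{\text{double blocks}\}\le C\rho N,\qquad \#\{\text{multiple blocks}\}\le C\eta\rho N .
\end{equation}
Let $a_{ijl}=v_{il}(\lambda^*)-v_{ij}(\lambda^*)$.
For $p$ and $p'$ within $O(\rho)$ of $\lambda^*$ we have $v_{il}(p)-v_{ij}(p)=a_{ijl}+O(\rho)$, and so
\begin{equation}\label{expand}
\begin{aligned}
m_{ijl}(p')-m_{ijl}(p)&=\ip{a_{ijl}}{p'-p}+O(\rho^2),\\
g_{il}(p)-g_{ij}(p)&=m_{ijl}(p)-\tfrac\rho2\norm{a_{ijl}}^2+O(\rho^2).
\end{aligned}
\end{equation}
The next lemma shows that a block switches approximately when its margin crosses zero.

\begin{lemma}\label{L3}
\begin{enumerate}
\item[(a)] If block $i$ switches from $j$ to $l$ at iteration $k\ge k_1-T$, then
\begin{equation}\label{switch}
g_{il}(p^k)-g_{ij}(p^k)+\tfrac\rho2\norm{u_i^k-u_i^{k-1}}^2\le\tfrac L2\norm{p^k-\pi_i^{k-1}}^2 ,
\end{equation}
and $m_{ijl}(p^k)\le C\rho^2$.
\item[(b)] If a double block is in mode $j$ at iteration $k_0\ge k_1$, and next switches at $k>k_0$ to mode $l$, then
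\begin{equation}\label{sandwich}
-C\eta\rho\le m_{ijl}(p^{k_0})\le-\ip{a_{ijl}}{p^k-p^{k_0}}+C\rho^2 .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Inequality \eqref{switch} is Assumption~\ref{A4}(a), combined with \eqref{inmode} at $p=p^k$ for the iterations $k$ and $k-1$.
Its right side is $O(\rho^2)$, and $u_i^k-u_i^{k-1}=v_{il}(p^k)-v_{ij}(p^k)+O(\rho)$.
This proves (a).
The upper bound in (b) follows from (a) and \eqref{expand}.

For the lower bound, consider the iterations $k'$ with $k_0-T<k'\le k_0$.
If the block switches at one of them, take the last such $k'$.
That switch is from $l$ to $j$.
Since $m_{ijl}+m_{ilj}\ge0$, part (a) gives $m_{ijl}(p^{k'})\ge-C\rho^2$.
If there is no switch, take a $k'$ at which the block is solved globally.
Comparing $x_i^{k'}$ with a minimizer defining $g_{il}(p^{k'})$ gives
\[
g_{ij}(p^{k'})\le g_{il}(p^{k'})+\tfrac\rho2\norm{v_{il}(p^{k'})-u_i^{k'-1}}^2 .
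\]
Here $u_i^{k'-1}=v_{ij}(p^{k'})+O(\rho)$, so again $m_{ijl}(p^{k'})\ge-C\rho^2$.
In both cases $\norm{p^{k_0}-p^{k'}}\le CT\rho^2\le C\eta\rho$, and \eqref{expand} completes the proof.
\end{proof}

Let $\jj^k=(j_i^k)_i$ and $s^k=\nabla G_{\jj^k}(p^k)$.
A single block moves by $O(\rho)$ per iteration, and the other blocks form a fraction $O(\rho)$.
Hence Lemma~\ref{L1} gives
\begin{equation}\label{rs}
\norm{r^k-s^k}\le L\rho\cdot\avg\norm{u_i^k-u_i^{k-1}}\le C\rho^2 .
\end{equation}
The following lemma is the central estimate.
It does not require the effect of the switches to be small compared with $\kappa$, because it uses their direction.

\begin{lemma}\label{L4}
There is $k_2$, with $k_1\le k_2\le k_1+C\rho^{-1}\log(1/\eta)$, such that $\norm{s^k}\le C\eta^{1/4}\rho$ for all $k\ge k_2$.
\end{lemma}
\begin{proof}
Put $h=\sqrt\eta$ and $n=\lceil h/\rho\rceil$, so that $h\le n\rho\le2h$.
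Fix $k_0\ge k_1$ and write $s=s^{k_0}$; note that $\norm s\le C\rho$.
On the window $k_0\le k\le k_0+n$ we have $\norm{p^k-p^{k_0}}\le Ch\rho$.

Call a double block \emph{active} if it switches at some $k$ with $k_0<k\le k_0+n$.
Write $m_i=m_{ijl}(p^{k_0})$ and $a_i=a_{ijl}$, where $j$ is its mode at $k_0$ and $l$ is its other candidate.
By \eqref{sandwich}, $|m_i|\le Ch\rho$.
So there are at most $Ch\rho N$ active blocks, by Assumption~\ref{A3}(a).
With \eqref{counts} and \eqref{rs}, this shows that
\begin{equation}\label{slow}
\norm{s^k-s}+\norm{r^k-s}\le Ch\rho
\end{equation}
on the window.
Summing \eqref{pstep}, we find that the price moves almost along a straight line:
\begin{equation}\label{line}
p^k-p^{k_0}=(k-k_0)\rho\,s+O(\eta\rho).
\end{equation}
Substitute \eqref{line} into \eqref{sandwich}.
An active block with $\ip{a_i}s>0$ must then have $|m_i|\le C\eta\rho$.
Consequently there are at most $C\eta\rho N$ such blocks.

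Let $\jj=\jj^{k_0}$, $\jj'=\jj^{k_0+n}$, $p=p^{k_0}$ and $p'=p^{k_0+n}$.
Write $s^{k_0+n}-s=\beta+\beta'$, where
\[
\beta=\nabla G_{\jj'}(p)-\nabla G_\jj(p),\qquad \beta'=\nabla G_{\jj'}(p')-\nabla G_{\jj'}(p).
\]
Only active and multiple blocks contribute to $\beta$.
The multiple blocks and the active blocks with $\ip{a_i}s>0$ together contribute at most $C\eta\rho\cdot D\norm s$ to $\ip\beta s$.
Each other active block contributes either zero or $\ip{a_i+O(\rho)}s/N\le C\rho^2/N$.
Hence $\ip\beta s\le C\eta\rho^2$.

Next, $\norm{\beta'}\le Ch\rho$ and $\ip{\beta'}{p'-p}\le-\kappa\norm{p'-p}^2$.
By \eqref{line},
\[
n\rho\ip{\beta'}s\le-\kappa(n\rho)^2\norm s^2+Ch\eta\rho^2 ,
\]
so $\ip{\beta'}s\le-\kappa h\norm s^2+C\eta\rho^2$.
Finally, $\norm{\beta+\beta'}^2\le C\eta\rho^2$ by \eqref{slow}.
Altogether,
\[
\norm{s^{k_0+n}}^2\le(1-2\kappa h)\norm{s^{k_0}}^2+C\eta\rho^2\qquad\text{for every }k_0\ge k_1 .
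\]
After $O(h^{-1}\log(1/h))$ windows this gives $\norm{s^k}^2\le Ch\rho^2$, as required.
\end{proof}

Put $\varepsilon=\eta^{1/8}$, so that $\norm{s^k}\le C\varepsilon^2\rho$ for $k\ge k_2$.
Once the residual is this small, a large jump lowers the optimal value associated with the selected modes.

\begin{lemma}\label{L5}
There is a set $S$ of at most $C\varepsilon\rho N$ blocks such that every block outside $S$ switches only finitely often.
\end{lemma}
\begin{proof}
Let $S$ consist of the multiple blocks, together with the double blocks that have $\norm{a_{ijl}}<\varepsilon$ and switch after $k_2$.
For a block of the second kind, \eqref{sandwich} with $k_0=k_2$ gives $|m_{ijl}(p^{k_2})|\le C\varepsilon\rho$.
Thus $|S|\le C\varepsilon\rho N$.

For $k\ge k_2$, let $\tilde\jj^k$ agree with $\jj^k$ outside $S$ and with $\jj^{k_2}$ on $S$.
Replacing $\jj^k$ by $\tilde\jj^k$ changes the gradient at $p^k$ by at most $C\eta\rho D+C\varepsilon\rho(\varepsilon+C\rho)$.
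Hence $\norm{\nabla G_{\tilde\jj^k}(p^k)}\le C\varepsilon^2\rho$.
By strong concavity, the maximizer $\tilde\lambda^k$ of $G_{\tilde\jj^k}$ on $U$ satisfies $\norm{\tilde\lambda^k-p^k}\le C\varepsilon^2\rho$.

Suppose that a block $i\notin S$ switches from $j$ to $l$ at $k>k_2$.
Then $a=a_{ijl}$ has $\norm a\ge\varepsilon$.
Lemma~\ref{L3}(a) and \eqref{expand} give
\[
g_{il}(\tilde\lambda^k)-g_{ij}(\tilde\lambda^k)\le-\tfrac\rho2\norm a^2+C\varepsilon^2\rho\norm a+C\rho^2\le-\tfrac\rho4\norm a^2 .
\]
Define $\Phi(\jj)=\max_UG_\jj$, and note that $\Phi(\jj)\ge G_\jj(\lambda^*)\ge d^*$.
Since $\Phi(\tilde\jj^{k-1})\ge G_{\tilde\jj^{k-1}}(\tilde\lambda^k)$, we obtain
\begin{equation}\label{Phi}
\Phi(\tilde\jj^k)\le\Phi(\tilde\jj^{k-1})-\frac\rho{4N}\sum\norm a^2 ,
\end{equation}
where the sum is over the switches outside $S$ at iteration $k$.
Each such switch lowers $\Phi$ by at least $\rho\varepsilon^2/(4N)$, so there are finitely many.
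\end{proof}

\subsection{Main result}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{A1}--\ref{A4} hold.
There are positive constants $\eta$ and $C$, depending only on $(D,J,L,\tau,R,\kappa,\vartheta)$, such that if
\[
\delta/\eta\le\rho\le\eta/T,
\]
then the following hold for every starting point.
\begin{enumerate}
\item[(i)] For all $k\ge C\rho^{-1}(\norm{\lambda^0-\lambda^*}+\log(1/\rho))$,
\[
\norm{r^k}\le C\rho,\qquad F(x^k)+\ip{\lambda^*}{r^k}\le d^*+C\rho^2 .
\]
\item[(ii)] The sequences $\lambda^k$ and $u_i^k$ converge to limits $\lambda^\infty$ and $u_i^\infty$, and $r^k\to0$.
There is an index $k_3$, depending on the run, such that
\[
\norm{\lambda^k-\lambda^\infty}+\avg\norm{u_i^k-u_i^\infty}\le C(1-\kappa\rho/4)^{k-k_3}\qquad(k\ge k_3).
\]
\item[(iii)] Every cluster point $x^\infty$ of $(x^k)$ is feasible for \eqref{P} and satisfies
\[
F(x^\infty)\le d^*+C\rho^2\le F^*+C\rho^2 .
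\]
It is a fixed point of ADMM with global solves: $x_i^\infty$ minimizes
$f_i(x)+\ip{\lambda^\infty}{A_ix}+\frac\rho2\norm{A_ix-u_i^\infty}^2$ over $X_i$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Lemma~\ref{L2} and \eqref{lagr}.

Choose $k_3\ge k_2$ so large that, from $k_3$ on, only blocks in $S$ switch, and every mode or transition used by a block is used infinitely often.
Let $M_i$ be the set of modes that block $i$ uses from $k_3$ on.
Its transitions make $M_i$ a strongly connected directed graph.
Put $\jj^\circ=\jj^{k_3}$, and let $\lambda^\circ$ maximize $G_{\jj^\circ}$ on $U$.
Since $s^{k_3}=O(\rho)$, this point is within $O(\rho)$ of $\lambda^*$, so $\nabla G_{\jj^\circ}(\lambda^\circ)=0$.
Define
\[
w_{ij}=v_{ij}(\lambda^\circ),\qquad w_i=w_{ij_i^\circ},\qquad
\alpha_i=\max_{j\in M_i}\norm{w_{ij}-w_i},\qquad\alpha=\max_i\alpha_i .
\]
Then $\avg w_i=b$.
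Since $\alpha_i=0$ outside $S$,
\begin{equation}\label{abar}
\bar\alpha:=\avg\alpha_i\le C\varepsilon\rho\,\alpha .
\end{equation}
We show that $\alpha$ controls the fluctuations of the price, and then that these fluctuations are too small to sustain $\alpha>0$.

\emph{Step 1: a contraction up to $\bar\alpha$.}
Let $\omega^k=\norm{\lambda^k-\lambda^\circ}$, $z_i^k=\norm{u_i^k-w_i}$ and $z^k=\avg z_i^k$.
Then $\norm{r^k}\le z^k$.
For $k>k_3$, the definition of $\pi_i^k$ and Lemma~\ref{L1} give
\begin{equation}\label{zi}
\norm{\pi_i^k-\lambda^{k-1}}\le\rho(z^{k-1}+z_i^k+z_i^{k-1}),\qquad
z_i^k\le\alpha_i+L\omega^{k-1}+L\norm{\pi_i^k-\lambda^{k-1}} .
\end{equation}
Averaging, and using $L\rho\le1/2$, we get
\begin{equation}\label{z}
z^k\le2\bar\alpha+2L\omega^{k-1}+4L\rho z^{k-1} .
\end{equation}
The vector $v_{ij_i^k}(\lambda^{k-1})-v_{ij_i^\circ}(\lambda^{k-1})$ vanishes for $i\notin S$.
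For $i\in S$ its norm is at most $\alpha_i+2L\omega^{k-1}$.
Therefore
\begin{align*}
\norm{r^k-\nabla G_{\jj^\circ}(\lambda^{k-1})}
&\le L\rho(z^k+2z^{k-1})+\bar\alpha+2L\omega^{k-1}|S|/N\\
&\le2\bar\alpha+C\rho(\omega^{k-1}+z^{k-1}).
\end{align*}
If $L^2\rho\le\kappa$, a gradient ascent step of length $\rho$ on $G_{\jj^\circ}$ reduces the distance to $\lambda^\circ$ by the factor $1-\kappa\rho/2$.
Hence
\[
\omega^k\le(1-\kappa\rho/2+C\rho^2)\,\omega^{k-1}+C\rho^2z^{k-1}+2\rho\bar\alpha .
\]
Combining this with \eqref{z}, the quantity $V^k=\omega^k+\kappa\rho z^k/(16L)$ satisfies
\begin{equation}\label{V}
V^k\le(1-\kappa\rho/4)V^{k-1}+C\rho\bar\alpha .
\end{equation}

\emph{Step 2: $\alpha=0$.}
From \eqref{V}, \eqref{z} and \eqref{zi}, in that order,
\[
\limsup_k\omega^k\le C\bar\alpha,\qquad\limsup_kz^k\le C\bar\alpha,\qquad\limsup_kz_i^k\le C\alpha .
\]
With \eqref{abar}, these imply
\[
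\limsup_k\norm{p^k-\lambda^\circ}\le C\varepsilon\rho\alpha,\qquad
\limsup_k\norm{\pi_i^k-\lambda^\circ}\le C\rho\alpha .
\]
Consider a transition from $j$ to $l$ in $M_i$, and let $k\to\infty$ along its occurrences.
We have $\norm{w_{il}-w_{ij}}\le2\alpha$ and $\rho\le\varepsilon$.
So, up to terms that tend to zero,
\begin{align*}
g_{il}(p^k)-g_{ij}(p^k)&\ge g_{il}(\lambda^\circ)-g_{ij}(\lambda^\circ)-C\varepsilon\rho\alpha^2,\\
\norm{u_i^k-u_i^{k-1}}^2&\ge\norm{w_{il}-w_{ij}}^2-C\rho\alpha^2,
\end{align*}
and $\norm{p^k-\pi_i^{k-1}}^2\le C\rho^2\alpha^2$.
Substitution in \eqref{switch} gives
\begin{equation}\label{edge}
g_{il}(\lambda^\circ)-g_{ij}(\lambda^\circ)+\tfrac\rho2\norm{w_{il}-w_{ij}}^2\le C\varepsilon\rho\alpha^2 .
\end{equation}
Suppose that $\alpha>0$, and choose $i$ and $j\in M_i$ with $\norm{w_{ij}-w_i}=\alpha$.
There is a closed walk in $M_i$ through $j_i^\circ$ and $j$ with at most $2J$ edges.
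Along it the distances $\norm{w_{il}-w_{il'}}$ between consecutive modes sum to at least $2\alpha$, so their squares sum to at least $2\alpha^2/J$.
Add \eqref{edge} over the walk.
The values of $g$ cancel, leaving $\rho\alpha^2/J\le2JC\varepsilon\rho\alpha^2$.
This is false for small $\eta$, so $\alpha=0$.

\emph{Step 3: conclusion.}
Since $\bar\alpha=0$ and $V^{k_3}\le C\rho$, inequality \eqref{V} proves (ii), with $\lambda^\infty=\lambda^\circ$ and $u_i^\infty=w_i$.
By \eqref{edge} and strong connectivity, $g_{ij}(\lambda^\circ)$ is the same for all $j\in M_i$.
By \eqref{inmode}, each sequence $f_i(x_i^k)$ therefore converges.
A cluster point $x^\infty$ lies in $\prod_iX_i$ and has $A_ix_i^\infty=w_i$, so it is feasible.
The bound on $F(x^\infty)$ is the limit of (i).
Finally, fix $x\in X_i$ and pass to the limit in $Q_i^k(x_i^k)\le Q_i^k(x)$ along the global solves of block $i$.
This gives the fixed-point property.
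\end{proof}

When the modes are separated, the time needed to reach any accuracy can also be bounded.

\begin{corollary}\label{cor}
In Theorem~\ref{thm:main}, suppose also that $\norm{a_{ijl}}\ge a_0>0$ for all $i$ and $j\ne l$, and let the constants depend on $a_0$.
Then every run has finitely many switches.
For $0<\zeta\le1/2$, there is an iteration
\[
k\le C\rho^{-1}\big(\norm{\lambda^0-\lambda^*}+\log(1/\rho)\big)+CN\log(1/\zeta)
\]
at which $\norm{r^k}+\avg\norm{u_i^k-u_i^{k-1}}\le\zeta$ and $F(x^k)\le F^*+C\rho^2+\norm{\lambda^*}\zeta$.
\end{corollary}
\begin{proof}
Take $\varepsilon\le a_0$.
The derivation of \eqref{Phi} then applies with $S=\emptyset$.
By \eqref{counts}, $G_{\jj^{k_2}}(\lambda^*)\le d^*+C\rho^2$.
Since $\nabla G_{\jj^{k_2}}(\lambda^*)=O(\rho)$, strong concavity gives $\Phi(\jj^{k_2})\le d^*+C\rho^2$.
So at most $C\rho N$ switches occur after $k_2$.

On any stretch of iterations with a constant selection $\jj^\circ$, Step~1 above gives \eqref{V} with $\bar\alpha=0$, and $V\le C\rho$ initially.
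After $C\rho^{-1}\log(1/\zeta)$ iterations of such a stretch, $z^k$ and $z^{k-1}$ are at most $\zeta/3$.
As $\rho N\ge1$, a stretch of this length occurs within $CN\log(1/\zeta)$ iterations after $k_2$.
The bound on $F$ follows from Theorem~\ref{thm:main}(i).
\end{proof}

Assumption~\ref{A3} is the typical behavior when costs are random.
Let the blocks be independent, with $D$ and $b$ deterministic, and let $\bar\lambda$ maximize $p\mapsto\mathbb E[d(p)-d(0)]$.
We consider two classes.

\medskip\noindent\textbf{Class I (mixed-binary blocks).}
Here $x_i=(w,z)$, where $w$ is a binary vector of bounded length and $z$ ranges over a compact convex set that depends on $i$ and $w$.
The cost is $\tilde f_i(w,z)+\ip{c_i}w$, where $\tilde f_i(w,\cdot)$ is continuous and $\mu$-strongly convex.
The matrices $A_i$ are uniformly bounded.
Only the $c_i$ are random, and their coordinates are independent with densities at most $\phi$.
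The modes are the feasible values of $w$.

\medskip\noindent\textbf{Class II (smooth nonconvex blocks).}
Here $X_i=X(\theta_i)$, $A_i=A(\theta_i)$ and $f_i(x)=f(x,\theta_i)+\ip{\xi_i}x$, where
\[
X(\theta)=\{x:\psi^E(x,\theta)=0,\ \psi^I(x,\theta)\le0\}.
\]
The functions $f,\psi^E,\psi^I,A$ are twice continuously differentiable, and the sets $X(\theta)$ are nonempty and uniformly bounded.
The pairs $(\theta_i,\xi_i)$ lie in a compact set $\Theta\times\Xi$, and $\xi_i$ has conditional density at most $\phi$ given $\theta_i$.
For each $(\theta,\xi)\in\Theta\times\Xi$, the global minimizers of $f(x,\theta)+\ip\xi x+\ip{\bar\lambda}{A(\theta)x}$ on $X(\theta)$ satisfy the linear independence constraint qualification and the strong second-order sufficient condition, and no three of them are collinear.
The modes are neighborhoods of such minimizers, as constructed in Appendix~\ref{app:classes}.

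\begin{theorem}\label{thm:random}
Let the blocks belong to Class I or Class II.
Let $U$ be a ball centered at $\bar\lambda$, sufficiently small in Class II.
Suppose that almost surely every $G_\jj$ is $\kappa$-strongly concave on $U$.
There are $\eta,c,C>0$, depending only on the data of the class and on $U$, $D$ and $\kappa$, with the following property.
For each $\rho\le\eta/T$, with probability at least
\[
1-(CN)^{q+1}e^{-c\rho N},
\]
the conclusions of Theorem~\ref{thm:main} hold for all starting points and all runs satisfying Assumption~\ref{A4}.
On this event, every local minimizer of a subproblem satisfies Assumption~\ref{A4}(b).
\end{theorem}

The proof is in Appendices~\ref{app:random} and~\ref{app:classes}.
For large $N$, take $\rho$ to be a sufficiently large multiple of $q\log N/N$.
Then, with probability at least $1-1/N$, the cluster points of ADMM are feasible and within $O(q^2\log^2N/N^2)$ of the global minimum.

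\section{Discussion}\label{sec:disc}

\subsection{Compared with other work}
The results in \cite{Harwood,HLR,WYZ,TP,LYCM,XYL} concern stationary points or convergence from nearby starting points.
Theorem~\ref{thm:main} bounds the global suboptimality from every starting point.
Its smallest admissible penalty is proportional to $\delta$, so it can tend to zero as $N$ grows even though the nonconvexity of each block stays fixed.
Those results, on the other hand, do not need many blocks or heterogeneity.
Likewise, the algorithms of \cite{UB,Vujanic,DTA} attain their $O(q/N)$-type bounds without Assumption~\ref{A3}.

That random costs reduce the gap to order $\log^2N/N^2$ is a known phenomenon, going back to Lueker's analysis of the knapsack problem \cite{Lueker}.
What is new here is that ADMM itself converges to a feasible point of this quality.
The bounded-density model of Class I is taken from Beier and V\"ocking \cite{BV}.
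The switching rule of Lemma~\ref{L3} is a relay in the sense of hysteresis theory \cite{Visintin}.
The penalty plays a role similar to that of the bidding increment in Bertsekas's auction algorithm \cite{Auction}.

\subsection{Local versus global solution}
No rule for choosing among local minimizers is needed beyond descent.
Some global solves are indispensable for near-global optimality, as \S\ref{sec:other} shows.
They may nevertheless be asynchronous and rare.
With $T=\lfloor\eta/\rho\rfloor$, each block needs only $O(\norm{\lambda^0-\lambda^*}+\log(1/\rho))$ of them before Theorem~\ref{thm:main}(i) applies.

\subsection{Convergence rates and other considerations}
Without separation of the modes, we have no bound on the index $k_3$ at which the linear rate begins.
The theorem gives convergence of $A_ix_i^k$ and $f_i(x_i^k)$.
The vector $x_i^k$ itself might alternate between points with the same cost and the same image.
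The constant $\eta$ is not meant to be computed in practice.

Assumption~\ref{A1} excludes modes whose response to the price is discontinuous, as is usual in mixed-integer \emph{linear} programs.
Assumption~\ref{A2} excludes purely discrete problems.
Consensus problems, in which the number of coupling constraints grows with $N$, are not addressed.
We also do not know whether the logarithm in the smallest penalty allowed by Theorem~\ref{thm:random} is necessary.

\section{Illustrative examples}\label{sec:ex}

\subsection{A nonconvex constraint}
Let each block minimize $-x_1^2+\ip{\xi_i}x$ on the circle $x_1^2+x_2^2=1$.
Take $A_i=[1\ 1]$ and $b=0$, with $\xi_i$ independent and uniform on $[-\frac12,\frac12]^2$.
By symmetry, $\bar\lambda=0$.
At this price a global minimizer has a Lagrangian Hessian $H=\operatorname{diag}(2\nu-2,2\nu)$ with multiplier $\nu\ge1$, as for any quadratic on a sphere.
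There are at most two such minimizers, and they satisfy $|x_2|=|\xi_{i2}|/(2\nu)\le1/4$.

The tangent vector $t=(-x_2,x_1)$ has $t^{\mathrm T}Ht\ge2x_1^2>0$ and $|A_it|=|x_1-x_2|>1/2$.
So the blocks belong to Class II.
The response in each mode has derivative $-(A_it)^2/(t^{\mathrm T}Ht)$, which is negative and bounded away from zero for prices near zero.
All hypotheses of Theorem~\ref{thm:random} therefore hold.

\subsection{Critical value of $\rho$}\label{sec:crit}
Let $n\ge3$ be odd, $N=2n$, $q=1$, $A_i=1$ and $b=1/4$.
For $i\le n$ take
\[
X_i=\{0,1\},\qquad f_i(x)=c_ix,\qquad c_i=\frac1n\Big(i-\frac{n+1}2\Big).
\]
For $i>n$ take $X_i=[-1,1]$ and $f_i(x)=x^2/2$.
Here $\lambda^*=0$, and the margins are $\pm(c_i+p)+\rho/2$.
Assumptions~\ref{A1}--\ref{A3} hold for every $\rho$, with $U=[-1,1]$, $D=J=\vartheta=2$, $L=1$, $\kappa=1/2$ and $\delta=1/N$.
Thus Theorem~\ref{thm:main} applies when $1/(\eta N)\le\rho\le\eta/T$.

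\begin{proposition}\label{prop}
In this example, if $\rho<2/N$, then $(u^k,\lambda^k)$ does not converge for any run satisfying Assumption~\ref{A4}.
If $10/N\le\rho\le1$, then ADMM with global solves has a fixed point with $F(x)\ge F^*+\rho^2/100$.
\end{proposition}
\begin{proof}
A limit would be a fixed point of ADMM with global solves.
Suppose that $(n+1)/2+s$ binary variables equal one at a fixed point.
Feasibility and optimality of the continuous blocks force each of them to equal $-\lambda$, where $\lambda=(s+\frac12)/n$.
The remaining conditions are
\begin{equation}\label{fp}
c_i+\lambda\le\rho/2\ \text{ if }x_i=1,\qquad c_i+\lambda\ge-\rho/2\ \text{ if }x_i=0 .
\end{equation}
If $s\ge0$, then $\lambda\ge1/(2n)$ and some block with $c_i\ge0$ equals one.
If $s<0$, then $\lambda\le-1/(2n)$ and some block with $c_i\le0$ equals zero.
In both cases \eqref{fp} requires $\rho\ge1/n=2/N$.

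For a given $s$, the best feasible point sets the cheapest binary variables to one and makes the continuous variables equal.
Direct summation gives its cost:
\[
F=d^*+\frac{s(s+1)+1/8}{2n^2}.
\]
Hence $F^*=d^*+1/(4N^2)$.
For $s\ge0$ this point satisfies \eqref{fp} exactly when $4s+1\le\rho n$.
Take $s=\lfloor(\rho n-1)/4\rfloor$.
If $5/n\le\rho\le1$, then $1\le s\le(n-1)/2$ and $s+1\ge\rho n/5$.
So $F-F^*=s(s+1)/(2n^2)\ge\rho^2/100$.
\end{proof}

The critical penalty in this example therefore has exact order $1/N$, and the worst error of a limit has exact order $\rho^2$.

\subsection{Identical blocks and purely local solutions}\label{sec:other}
Replace every $c_i$ in \S\ref{sec:crit} by zero.
Assumptions~\ref{A1} and~\ref{A2} still hold.
If the binary blocks start at the same value and are solved globally with the same tie-breaking rule, they stay equal.
A limit would then have $\lambda=1/2$ with all of them one, or $\lambda=-1/2$ with all of them zero.
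Both violate \eqref{fp} when $\rho<1$.
So Assumption~\ref{A3} cannot be dropped, however large $N$ is.

Now restore the original costs and drop Assumption~\ref{A4}(c).
Both points of $\{0,1\}$ are local minimizers, so a local solver may leave the binary variables unchanged forever.
Setting the $(n+1)/2$ most expensive ones to one then gives a stationary run, for every $\rho$, with $F-F^*=(n^2-1)/(8n^2)\ge1/9$.

\section{Conclusions}
For problems with many heterogeneous blocks, regular modes and a strongly concave dual, unmodified ADMM converges from every starting point throughout a range of small penalties.
Its cluster points are feasible and globally optimal up to $O(\rho^2)$.
The penalty need not convexify the blocks.
It only has to exceed, by a constant factor, the resolution at which their ties are spread, and this can be of order $1/N$.

\appendix
\section{From random blocks to the deterministic assumptions}\label{app:random}

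Appendix~\ref{app:classes} shows that both classes satisfy Assumption~\ref{A1}, the claim about local minimizers, and the following condition for all small $\rho$.
\begin{quote}
(R) There is a constant $\vartheta_0$ such that, for all $i$, $p\in U$ and $t>0$, block $i$ is counted in Assumption~\ref{A3}(a) with probability at most $\vartheta_0t$, and in Assumption~\ref{A3}(b) with probability at most $\vartheta_0t^2$.
\end{quote}
We deduce Theorem~\ref{thm:random} from these facts.

Fix $\delta\in[1/N,1]$.
The margins and the differences $g_{il}-g_{ij}$ are $C_1$-Lipschitz on $U$ for a constant $C_1$.
Take a $\delta$-net of $U$ with at most $(CN)^q$ points.
For $p\in U$ and $t\le1$, a block counted at $(p,t)$ is also counted at $(p_0,t')$, where $p_0$ is a nearest net point and $t'$ is the least multiple of $\delta$ with $t'\ge t+C_1\delta$.
There are at most $(CN)^{q+1}$ such pairs $(p_0,t')$.

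A sum $Z$ of independent indicators satisfies $\mathbb P(Z\ge a)\le2^{-a}$ whenever $a\ge6\,\mathbb EZ$ \cite[Thm.~4.4]{MU}.
So, except with probability $(CN)^{q+1}2^{-\delta N}$, the two counts at all these pairs are at most $(6\vartheta_0t'+\delta)N$ and $(6\vartheta_0t'^2+\delta)N$.
This gives Assumption~\ref{A3} with a constant $\vartheta\ge1$ that is independent of $\delta$, $\rho$ and $N$; the case $t>1$ is trivial.

It remains to locate $\lambda^*$.
By strong concavity, $\mathbb E[d(p)-d(\bar\lambda)]\le-\kappa R^2/2$ on the sphere $\norm{p-\bar\lambda}=R$.
The independent terms $g_i(p)-g_i(\bar\lambda)$ are bounded in absolute value by $DR/2$.
Apply Hoeffding's inequality on a net of this sphere with mesh $\kappa R^2/(8D)$.
Except with probability $C^qe^{-cN}$, we have $d(p)-d(\bar\lambda)\le-\kappa R^2/4$ on the net, and hence $d(p)<d(\bar\lambda)$ on the whole sphere.
By concavity, $d$ then has a maximizer inside the sphere, which completes Assumption~\ref{A2}.

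Now take $\eta$ from Theorem~\ref{thm:main}, decreased if necessary so that (R) holds for $\rho\le\eta$, and put $\delta=\eta\rho$.
If $\eta\rho\ge1/N$, Theorem~\ref{thm:main} applies with the stated probability.
Otherwise the stated bound is vacuous for suitable $c$ and $C$. \qed

\section{Regularity of the two classes}\label{app:classes}

\emph{Class I.}
Take $X_{i0}=\emptyset$.
Strong convexity gives Assumption~\ref{A1} with $L=\max_i\norm{A_i}^2/\mu$.
A local minimizer of $Q_i^k$ minimizes it over the corresponding mode, by convexity.

Let $w_j$ be the binary vector of mode $j$.
The response $v_{ij}$ does not depend on $c_i$.
So both $m_{ijl}(p)$ and $g_{il}(p)-g_{ij}(p)$ equal $\ip{c_i}{w_l-w_j}$ plus a deterministic number.
Conditioning on all but one coordinate of $c_i$ gives $\mathbb P(|m_{ijl}(p)|\le t)\le2\phi t$.
Three distinct binary vectors are never collinear, so the matrix with rows $w_l-w_j$ and $w_{l'}-w_j$ has a nonzero integer $2\times2$ minor.
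Conditioning on the other coordinates bounds the probability of a triple tie within $t$ by $4\phi^2t^2$.
A union bound over the modes gives (R).

\medskip\noindent\emph{Class II.}
We use Robinson's theorem \cite{Robinson}: at a KKT point satisfying linear independence and the strong second-order sufficient condition, the KKT system has a locally unique solution that depends Lipschitz continuously on the parameters.

Fix $(\theta_0,\xi_0)\in\Theta\times\Xi$.
The global minimizers at the price $\bar\lambda$ form a compact set of isolated points, so there are finitely many, say $\bar x_1,\dots,\bar x_{J_0}$.
Choose small disjoint closed balls $B_j$ around them and a small product of balls $\mathcal N$ around $(\theta_0,\xi_0,\bar\lambda)$.
For parameters $(\theta,\xi,p)\in\mathcal N$, linear independence holds on $X(\theta)\cap B_j$, and the multipliers of KKT points there are close to the multiplier of $\bar x_j$.
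So $B_j$ contains exactly one KKT point $x_j(\theta,\xi,p)$, which is Lipschitz in the parameters.

As the parameters tend to $(\theta_0,\xi_0,\bar\lambda)$, minimizers over $X(\theta)\cap B_j$ tend to $\bar x_j$.
After shrinking $\mathcal N$, they are therefore interior to $B_j$ and equal to $x_j(\theta,\xi,p)$.
After a further shrinking, all feasible points outside the balls are suboptimal by some $\tau>0$.
Otherwise compactness would produce another global minimizer at $(\theta_0,\xi_0,\bar\lambda)$.

Take the sets $X(\theta)\cap B_j$ as modes and the remainder as $X_{i0}$.
Since the minimizer in each mode is unique, its value function has gradient $A(\theta)x_j$ in $p$ and $x_j$ in $\xi$.
Finitely many of these neighborhoods cover $\Theta\times\Xi$, and we assign each block to the first one containing its parameters.
This proves Assumption~\ref{A1} for all small $U$.

Suppose that $\norm{p^k-\lambda^*}\le R/2$, and let $x\in B_j$ be a local minimizer of $Q_i^k$ on $X_i$.
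It is a KKT point for the price $\pi=p^k+\rho(A_ix-u_i^{k-1})\in U$.
Hence $x=x_j(\theta_i,\xi_i,\pi)$, and \eqref{square} shows that $x$ minimizes $Q_i^k$ over its mode.

Finally, choose each $\mathcal N$ so small that the $\xi$-gradient of $g_{il}-g_{ij}$ is close to $\bar x_l-\bar x_j\ne0$ throughout $\mathcal N$.
The penalty term in the margin is $O(\rho)$-Lipschitz in $\xi$.
For small $\rho$, the margin therefore increases at a rate bounded below along lines parallel to $\bar x_l-\bar x_j$.
By Fubini's theorem, the set of $\xi$ in this neighborhood with $|m_{ijl}(p)|\le t$ has measure $O(t)$.

For three modes, $\bar x_l-\bar x_j$ and $\bar x_{l'}-\bar x_j$ are linearly independent.
On planes parallel to these vectors, the map $\xi\mapsto(g_{il}-g_{ij},\,g_{il'}-g_{ij})$ has derivative close to a fixed invertible matrix, so it is bi-Lipschitz.
The set on which both components have absolute value at most $t$ thus has measure $O(t^2)$.
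The density bound and the finite cover give (R). \qed

\end{document}
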